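# Exponential Lower Bounds for Stationarity in Blockwise-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of block-stochastic mirror descent behind the architecture search method GAEA (Li et al., 2021) is stated, in its general form, for objectives that are weakly convex in each block separately. It promises $\varepsilon$-stationarity after $O(\varepsilon^{-2})$ oracle calls. We show that no algorithm achieves this. For smooth $L$-Lipschitz functions that are convex in each of two Euclidean blocks, getting near a point with squared gradient norm $\varepsilon$ takes $\exp(\Omega(L^2/\varepsilon))$ queries, already in dimension $O(L^4/\varepsilon^2)$. If dimension and curvature are unrestricted and $\varepsilon/L^2$ is below a constant, no finite number of queries suffices. The cost comes from the joint curvature $\Gamma$. With initial gap $F$, we prove a nearly tight lower bound of order $(\Gamma F/\varepsilon)^{1-\alpha}$ for every $\alpha\in(0,1)$, provided $L^2/\varepsilon$ exceeds a large multiple of $\log(\Gamma F/\varepsilon)$. Finally, we recover the promised rate for a weaker, blockwise notion of stationarity. This uses a modified algorithm, since the original one can diverge at any small constant step-size.

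## 1 Introduction

Weight-sharing architecture search minimizes a loss over two blocks of variables: shared weights and architecture parameters. Li, Khodak, Balcan and Talwalkar (2021) proposed updating a random block by mirror descent in a geometry suited to that block. The theorem in their main text assumes a joint weak-convexity condition. Their appendix states a more general result (Setting 1, Theorem 2 and Corollary 1), in which weak convexity is required only of each block with the others held fixed.

The general result would be valuable, because its bound does not depend on how strongly the blocks are coupled. Its proof, however, infers joint weak convexity from blockwise weak convexity with the same modulus, and the function $xy$ shows that this inference fails. The question is how much of the conclusion can be recovered by another proof or another algorithm. The gradients are bounded, so one might hope to pay only a polynomial in the accuracy and the dimension, or a logarithm of the coupling. We rule out both. Our contributions are as follows:

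1. We construct smooth Lipschitz biconvex functions on which every randomized algorithm needs $\exp(\Omega(L^2/\varepsilon))$ queries to approach an $\varepsilon$-stationary point. The dimension is polynomial in $L^2/\varepsilon$.
2. The same construction shows that the exponent of the joint curvature in the known upper bounds is optimal, even for convex blocks and with $L^2/\varepsilon$ only logarithmic in $\Gamma F/\varepsilon$.
3. At a fixed small accuracy, we show that no query bound is independent of both dimension and joint curvature.
4. For blockwise stationarity, we give a counterexample to the original algorithm at each small constant step-size, using a stochastic oracle. An anchored variant attains the promised rate under the original assumptions.

These results do not contradict the main-text theorem of Li et al. or their experiments. Our lower-bound instances are Euclidean and are not neural networks.

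**Related Work.** Randomized block subgradient methods have been analyzed under joint convexity (Dang & Lan, 2015) and joint weak convexity (Zhao et al., 2022). It is classical that a blockwise optimum of a nonsmooth function need not be stationary (Warga, 1963; Tseng, 2001), but this limits only particular methods. Fatemi et al. (2026) study algorithms for a broader blockwise difference-of-convex class.

For smooth functions, Carmon et al. (2020) proved the lower bound $\Omega(\Gamma F/\varepsilon)$. Their $T$-query instance has $L^2/\varepsilon$ of order $T$ and dimension at least $T$, so it leaves room for bounds polynomial in these quantities. Ours has $L^2/\varepsilon=O(\log T)$ and dimension $O(\log^2T)$. Recent lower bounds for Lipschitz weakly convex functions (Li & Pan, 2026; Liu, 2026; arXiv:2612.06342) concern the joint class. The usual Moreau-envelope criterion there has radius of order $\sqrt\varepsilon/\Gamma$, while our bounds hold at the much larger radius $\Theta(F/\sqrt\varepsilon)$.

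The closest result is that of Kornowski & Shamir (2022), who proved that near-stationarity is intractable for general Lipschitz functions. Tian & So (2021) extended this hardness to Clarke regular functions and certain difference-of-convex programs. These constructions do not impose blockwise convexity, and they use features that are exponentially small in $T$. Our first construction uses only polynomially small features, which gives the nearly tight dependence on $\Gamma$. Our second adapts their idea to biconvex functions. The weaker Goldstein criterion remains tractable: at our radius it costs $\tilde O(L^2/\varepsilon)$ queries (Zhang et al., 2020).

## 2 The Blockwise Optimization Problem

### 2.1 The Setting and the Claimed Guarantee

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_b$ be a product of closed convex sets. Each $\mathcal X_i$ has a continuously differentiable distance-generating function $\phi_i$ that is 1-strongly convex for a norm $\|\cdot\|_i$. Write $D_i$ for its Bregman divergence, $D=\sum_iD_i$ and $\phi=\sum_i\phi_i$.

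**Setting 1** (Li et al., 2021). The function $f:\mathcal X\to\mathbb R$ satisfies $f(x^{(1)})-\inf f\le F$ at the initial point. For every $x$ and $i$:

1. The function $f(\cdot,x_{-i})+\gamma\phi_i$ is convex, where $\gamma>0$.
2. An oracle returns a vector $\tilde g_i$ whose mean is a subgradient of $f(\cdot,x_{-i})$ at $x_i$, with $\mathbb E\|\tilde g_i\|_{i,*}^2\le L_i^2$.

Put $L^2=\sum_iL_i^2$.

Block-stochastic mirror descent samples $i$ uniformly and replaces $x_i$ by the minimizer of $\eta\langle\tilde g_i,u\rangle+D_i(u\|x_i)$. Progress is measured by the *Bregman stationarity* of Zhang & He (2018):
$$\Delta_\lambda(x)=\frac{D(x\|\hat x)+D(\hat x\|x)}{\lambda^2},\qquad \hat x\in\arg\min_{u\in\mathcal X}\ \lambda f(u)+D(u\|x).$$
The claimed guarantee is that $\mathbb E\Delta_{1/(2\gamma)}\le\varepsilon$ after
$$O\big(b\gamma FL^2/\varepsilon^2\big)\tag{1}$$
oracle calls. For differentiable $f$, the argument of Li et al. does prove (1) if $\gamma$ is replaced throughout by a *joint* modulus $\Gamma$, meaning that $f+\Gamma\phi$ is convex on $\mathcal X$.

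### 2.2 Near-Stationarity as the Target

Our lower bounds concern two unconstrained Euclidean blocks $z=(x,y)$. A function is *biconvex* if it is convex in $x$ for each $y$ and convex in $y$ for each $x$. Let $\mathcal F(F,L,\Gamma)$ be the class of $C^\infty$ biconvex functions with
$$f\ge0,\qquad f(0)\le F,\qquad \|\nabla f\|\le L,\qquad \|\nabla^2f\|\le\Gamma.$$
These functions satisfy Setting 1 for every $\gamma>0$, with exact gradients and $L_1,L_2\le L$.

**Definition 1.** A point $z$ is **$(\delta,\varepsilon)$-near-stationary** if some $z'$ with $\|z'-z\|\le\delta$ has $\|\nabla f(z')\|^2\le\varepsilon$.

Every proximal point satisfies $\lambda\nabla f(\hat z)=z-\hat z$. Thus $\Delta_\lambda(z)\le\varepsilon$, for any choice of $\hat z$, implies $(\lambda\sqrt\varepsilon,\varepsilon)$-near-stationarity. Near-stationarity is therefore the easier goal. By Ekeland's variational principle, the origin already achieves it at radius $\delta=F/\sqrt\varepsilon$.

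Algorithms may be adaptive and randomized. A query at $z$ reveals the germ of $f$ at $z$, which includes its value and all its derivatives. The output counts as a query.

## 3 Lower Bounds for Joint Stationarity

### 3.1 Exponential Complexity in Polynomial Dimension

**Theorem 1.** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $F,L,\Gamma,\varepsilon>0$, and let $T$ be a positive integer with*
$$T\le c\,\min\Big\{(\Gamma F/\varepsilon)^{1-\alpha},\ \exp(cL^2/\varepsilon)\Big\}.$$
*Then there is a distribution on $\mathcal F(F,L,\Gamma)$, in dimension at most $c^{-1}(1+\ln T)^2$, on which every $T$-query algorithm finds a $(cF/\sqrt\varepsilon,\varepsilon)$-near-stationary point with probability at most $1/10$.*

The radius is optimal up to the constant $c$. The exponent of $\Gamma F/\varepsilon$ is optimal up to $\alpha$, since gradient descent needs $O(\Gamma F/\varepsilon)$ queries. When $L^2/\varepsilon=c^{-1}\ln(\Gamma F/\varepsilon)$, the joint version of (1) exceeds the latter bound by only a logarithm. In that regime, convexity of both blocks allows no polynomial improvement over the joint analysis.

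**Corollary 1.** *There is an absolute constant $c>0$ such that, for every $\lambda\le cF/\varepsilon$, finding $z$ with $\Delta_\lambda(z)\le\varepsilon$ with probability $1/2$ on $\mathcal F(F,L,\infty)$ requires more than $c\exp(cL^2/\varepsilon)$ queries, in dimension $O(1+L^4/\varepsilon^2)$.*

This follows by taking $\alpha=1/2$ and $\Gamma$ large. For $\gamma=\varepsilon/(2cF)$, bound (1) and Markov's inequality would give $O(L^2/\varepsilon)$ queries. So (1) cannot hold in Setting 1 for any algorithm. The corollary covers all nontrivial $\lambda$ up to a constant, because $\Delta_\lambda(0)\le2F/\lambda$.

### 3.2 A Counter with Reusable Coordinates

The proof is in Appendix A. Like the zero-chains of Carmon et al. (2020), the instance contains a sequence of random directions, each hidden until its predecessor has been found. Giving each direction its own coordinates would make the dimension and the squared Lipschitz constant grow linearly with the length of the chain.

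We instead place the directions on the nodes of a $B$-ary forest of depth $k$ and chain them in post-order. Each level has only $B$ vector variables, which all its nodes share. The higher levels determine which nodes are currently using the lower ones. When a higher variable moves, the lower levels face a fresh problem.

Each level is larger in scale than the one below by a factor $O(B)$, which pays for this reset. Geometrically weighted counters are familiar from discrete local search (e.g., Skopalik & Vöcking, 2008). Here they give a chain of length at least $B^k$ with curvature $(O(B))^k$ and gradient norm $O_B(\sqrt k)$.

It remains to make this function $h$ biconvex. The standard splitting $h(x)+\Gamma\|x-y\|^2$ is not Lipschitz. We use a penalty of linear growth at each scale, and switch off each nonconvex term wherever the penalties lack the curvature to offset it.

### 3.3 No Finite Bound at Fixed Accuracy

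**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $F,L>0$, all $0<\varepsilon\le cL^2$ and every $T$, there is a distribution on $\mathcal F(F,L,\infty)$, in a dimension depending on $T$, on which every $T$-query algorithm finds a $(cF/\sqrt\varepsilon,\varepsilon)$-near-stationary point with probability at most $1/10$.*

Thus no function of $b,\gamma,F,L,\varepsilon$ can replace (1). Following Kornowski & Shamir (2022), we hide a descent direction behind the minimizer of a convex function that cannot be located exactly. The new ingredient is a biconvex gate that conceals this direction from both blocks.

## 4 Guarantees for Block Stationarity

The natural weaker target tests one block at a time. Let $\Delta^{(i)}_\lambda(x)$ be the Bregman stationarity of $f(\cdot,x_{-i})$ at $x_i$, and put
$$\Delta^{\rm blk}_\lambda(x)=\sum_{i=1}^b\Delta^{(i)}_\lambda(x).$$

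### 4.1 Block-Stochastic Mirror Descent Can Diverge

Changing the measure alone does not repair the guarantee.

**Theorem 3.** *There are absolute constants $\eta_0,c,C>0$ such that, for each $\eta\in(0,\eta_0]$, the following holds. There are a nonnegative biconvex function on $\mathbb R\times\mathbb R^2$ and a stochastic oracle satisfying Setting 1 with $F\le2$ and $L\le C$. Run Euclidean block-stochastic mirror descent from the origin with step-size $\eta$. With probability at least $9/10$, the objective tends to infinity and every iterate has $\Delta_\lambda^{\rm blk}\ge c$ for all $\lambda\in(0,1]$.*

### 4.2 An Anchored Algorithm

The remedy is to stay with one block for many steps while anchoring it to its starting value. This is a block Bregman version of the proximally guided method of Davis & Grimmer (2019).

> **Algorithm 1:** Anchored block mirror descent.
>
> **Input:** initialization $x^{(1)}$, number of rounds $S$, number of inner steps $N\ge8$.
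>
> For $s=1,\dots,S$:
> 1. Sample $i$ uniformly from $[b]$ and set $u_1=x_i^{(s)}$.
> 2. For $n=1,\dots,N$, query $\tilde g_i$ at $(u_n,x_{-i}^{(s)})$ and set
> $$u_{n+1}=\arg\min_{u\in\mathcal X_i}\ \langle\tilde g_i,u\rangle+\tfrac{3\gamma}2D_i(u\|u_1)+\tfrac{\gamma n}4D_i(u\|u_n).$$
> 3. Sample $n\in[N]$ with probability proportional to $n+5$ and set $x^{(s+1)}=(u_{n+1},x_{-i}^{(s)})$.
>
> **Output:** $x^{(s)}$ for uniform $s\in[S]$.

**Theorem 4.** *In Setting 1, the output of Algorithm 1 satisfies*
$$\mathbb E\Delta^{\rm blk}_{1/(2\gamma)}\le\frac{16b\gamma F}S+\frac{1536L^2}N.$$
*Consequently, $O(b\gamma FL^2/\varepsilon^2)$ oracle calls suffice for $\mathbb E\Delta^{\rm blk}_{1/(2\gamma)}\le\varepsilon$.*

Both theorems are proved in Appendix B.

## 5 Conclusion

Blockwise weak convexity supports the rate (1) for block stationarity, but gives no such guarantee for joint stationarity. A joint guarantee must account for the coupling between blocks, and in the regime of Theorem 1 it must pay almost linearly for it.

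Two questions remain open. We do not know whether the loss $\alpha$ can be removed. We also do not know whether, at a fixed ratio $\varepsilon/L^2$, near-stationarity for biconvex functions requires superpolynomially many queries in the dimension.

## A Lower Bounds

### A.1 Preliminaries

Fix the following $C^\infty$ functions:

- $\sigma:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, with $0\le\sigma'\le4$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$.
- $\beta$ is odd, with $\beta(t)=t$ on $[-1,1]$, $0\le\beta'\le1$, and $\beta'=0$ outside $(-2,2)$. Thus $|\beta|\le2$.
- $\varrho:[0,\infty)\to[0,3]$ is concave and nondecreasing, with $\varrho(t)=t$ on $[0,2]$ and $\varrho=3$ on $[4,\infty)$.

On $\mathbb R^m$, put $q(v)=\int_0^{\|v\|}\varrho$ and $\rho=\nabla q$. Then $0\preceq\nabla^2q\preceq I$ and $\|\rho\|\le3$. Also $\rho(v)=v$ when $\|v\|\le2$, and $\|\rho(v)\|\ge2$ otherwise. The second derivative of $\rho$ is bounded independently of $m$.

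We use the standard bound, for fixed $v\ne0$ and $w$ uniform on the unit sphere of $\mathbb R^m$:
$$\Pr\big(|\langle w,v\rangle|\ge\kappa\big)\le2\exp\big(-m\kappa^2/(2\|v\|^2)\big).\tag{2}$$

**Rescaling.** Suppose $f(0)\le K$, and put
$$\tilde f(z)=\frac FK\,f\Big(\frac{K^2\sqrt\varepsilon}F\,z\Big).\tag{3}$$
Then $\tilde f(0)\le F$. Gradients are multiplied by $K\sqrt\varepsilon$ and Hessians by $K^3\varepsilon/F$. The $(1/K,1/K^2)$-near-stationary points of $f$ correspond to the $(F/(K^3\sqrt\varepsilon),\varepsilon)$-near-stationary points of $\tilde f$.

**Lifting.** Split $x=(x_1,\dots,x_k)$ into levels, and split $y$ in the same way. Take scales $s_j>0$ with $s_{j+1}=Rs_j$ and $R\ge4$. Write $v_j=x_j/s_j$ and $e_j=(x_j-y_j)/s_j$.

Let $p_j(v)$ be smooth and depend only on levels $i\ge j-1$. Suppose that, for some $M\ge1$ and all $j,i,i'$,
$$|p_j|,\quad\|\nabla_{v_i}p_j\|,\quad\|\nabla^2_{v_iv_{i'}}p_j\|\ \le\ M.\tag{4}$$
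Define $P(x)=\sum_js_jp_j(v)$ and
$$\hat P(x,y)=\sum_js_jp_j(v)\prod_{i\ge j-1}\chi(\|e_i\|^2)+A\sum_is_i\sqrt{1+\|e_i\|^2}.\tag{5}$$

**Claim 1.** *There are $A,K\ge2$, depending only on $M$ and $R$, such that $\hat P$ is nonnegative and biconvex, with*
$$\hat P(0)\le Ks_k,\qquad\|\nabla\hat P\|\le K\sqrt k,\qquad\|\nabla^2\hat P\|\le K/s_1.$$
*Wherever $\|\nabla_y\hat P\|\le1$, we have $\nabla_x\hat P+\nabla_y\hat P=\nabla P(x)$.*

*Proof.* Write the first sum in (5) as $Q=\sum_js_jQ_j$. In the variables $(x_i/s_i,y_i/s_i)$, every first or second derivative of $Q_j$ with respect to one or two levels has norm at most $M'=CM$, for an absolute $C\ge1$. This holds because at most two factors are differentiated and the other cutoffs lie in $[0,1]$.

Let $I=\{i:\|e_i\|<2\}$. Derivatives of $Q_j$ involving a level outside $I$ vanish. For a direction $\xi$ with level components $\xi_i$, Cauchy–Schwarz gives
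$$|\nabla^2Q[\xi,\xi]|\le M'\sum_js_j\Big(\sum_{i\in I,\ i\ge j-1}\frac{\|\xi_i\|}{s_i}\Big)^2\le4M'\sum_{i\in I}\frac{\|\xi_i\|^2}{s_i}\sum_{j\le i+1}\Big(\frac2R\Big)^{i-j}\le4M'R\sum_{i\in I}\frac{\|\xi_i\|^2}{s_i}.$$
Similarly, the gradient of $Q$ in level $i$ has norm at most $M'\sum_{j\le i+1}s_j/s_i\le2M'R$.

The second sum in (5) is convex. If $\xi$ changes only $x$ or only $y$, its second derivative is at least $5^{-3/2}A\sum_{i\in I}\|\xi_i\|^2/s_i$. So $A=48M'R$ gives biconvexity, and $A\ge M$ gives nonnegativity. This sum has gradient at most $\sqrt2A$ in each level and Hessian at most $2A/s_1$. Together with $\sum_js_j\le2s_k$, these estimates give the three bounds.

Finally, if $\|e_i\|\ge1$ for some $i$, then $\|\nabla_{y_i}\hat P\|\ge A/\sqrt2-2M'R>1$. Otherwise, $\hat P$ is locally $P(x)$ plus a function of $x-y$. This proves the last assertion. ∎

### A.2 Proof of Theorem 1

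Fix integers $B\ge3$ and $k\ge1$, and set
$$R=5000B,\qquad\kappa=\frac1{1600BR},\qquad s_j=R^{j-k}.$$
Level $j$ consists of $B$ *slots* $x_{j,l}\in\mathbb R^m$. Write $v_{j,l}=x_{j,l}/s_j$.

**The forest.** A node of level $j$ is a word $(l_k,\dots,l_j)$ over $[B]$, and its slot is $(j,l_j)$. If $j>1$, its children are obtained by appending a letter. Number the nodes $1,\dots,N$ in post-order, visiting siblings in increasing order. Then $B^k\le N\le2B^k$, and node $N$ has slot $(k,B)$.

The predecessor of an internal node is its last child. The predecessor of a leaf other than node $1$ is the left sibling of the leaf or of one of its ancestors. In particular, the predecessor of a level-$j$ node has level at least $j-1$.

**Selecting nodes.** Put $a_{j,l}=\sigma(\|v_{j,l}\|^2)$, so that $\|\nabla a_{j,l}\|\le8$. Define a probability vector $\pi_j$ by
$$\pi_{j,l}=(1-a_{j,l})\prod_{l'<l}a_{j,l'}\quad(l<B),\qquad\pi_{j,B}=\prod_{l'<B}a_{j,l'}.$$
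When the $a_{j,l}$ are bits, $\pi_j$ selects the first zero, or $B$ if there is none. It is affine in each $a_{j,l}\in[0,1]$, so each such partial derivative has $\ell_1$-norm at most $2$.

For the node $n=(l_k,\dots,l_j)$, put $\Pi_n=\prod_{i>j}\pi_{i,l_i}$. These weights sum to one over the nodes of each slot.

**The function.** Give the nodes independent uniform unit vectors $w_n\in\mathbb R^m$. For node $n$ in slot $(j,l)$, define
$$t_n=\langle w_n,\rho(v_{j,l})\rangle,\qquad G_n=\sigma(t_{n-1}),\qquad\psi_n=t_n-(1-G_n)\kappa\beta(t_n/\kappa),$$
with the convention $G_1=1$. Since $\psi_n$ lies between $0$ and $t_n$, we have $|\psi_n|\le3$. Set
$$p_j=-\sum_{n\text{ of level }j}\Pi_n\psi_n,\qquad H(x)=\sum_{j,l}s_jq(v_{j,l}),\qquad h=H+P,\qquad f=H+\hat P.$$

**Claim 2.** *The function $f$ is smooth, nonnegative and biconvex. For some $K\ge50$ depending only on $B$, it satisfies $f(0)\le K$, $\|\nabla f\|\le K\sqrt k$ and $\|\nabla^2f\|\le KR^k$.*

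*Proof.* Each $\psi_n$ and its first two derivatives are bounded in terms of $\kappa$ alone. Within a slot, $(\Pi_n)$ is a product distribution. Differentiating in one or two levels affects at most two factors, and each remaining factor sums to one. Hence the norms of these derivatives, summed over the slot, are $O_B(1)$.

This proves (4) with $M=O_B(1)$. Also, $p_j$ depends only on levels $i\ge j-1$, so Claim 1 applies. Finally, $H$ is convex and nonnegative, with $H(0)=0$, $\|\nabla H\|\le3\sqrt{Bk}$ and $\|\nabla^2H\|\le1/s_1$. ∎

**Claim 3.** *If $\|\nabla f(x,y)\|\le0.02$, then $t_N(x)\ge0.95$.*

*Proof.* By Claim 1, $\|\nabla h(x)\|\le0.02\sqrt2<0.03$. Fix a slot $(j,l)$ and write $v=v_{j,l}$. Then
$$\nabla_{x_{j,l}}h=\rho(v)-\nabla^2q(v)\sum_{n\text{ in slot }(j,l)}\Pi_nc_nw_n+E,\qquad c_n=1-(1-G_n)\beta'(t_n/\kappa)\in[0,1].\tag{6}$$
Here $E$ collects the derivatives through the weights $\Pi$ and the gates $G$. We bound these two contributions.

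- Only weights at levels $i<j$ depend on $v$. Each slot at such a level contributes at most $3\cdot2\cdot8\,s_i/s_j$. The total is at most $48B/(R-1)<0.01$.
- Only gates at levels $i\le j+1$ depend on $v$. Each slot at such a level contributes at most $2\kappa\cdot4\,s_i/s_j$. The total is at most $16\kappa BR=0.01$.

So $\|E\|\le0.02$.

We next show, from level $k$ downward, that every $a_{j,l}$ is a bit. If this holds above level $j$, exactly one node $n$ in slot $(j,l)$ has nonzero weight, and $\Pi_n=1$. Call this node *selected*. Equation (6) gives $\|\rho(v)\|\le1.05$. Hence $\|v\|<2$, and
$$\|v-c_nw_n\|\le0.05.$$
There are two cases.

- If $c_n=1$, then $t_n\ge0.95$ and $a_{j,l}=1$. Call the node *on*.
- If $c_n<1$, then $G_n<1$ and $|t_n|<2\kappa$. So $c_n\le0.05+2\kappa$, $\|v\|\le0.11$ and $a_{j,l}=0$. Call the node *off*.

This completes the induction.

Suppose some level-$k$ node is off, and take the first one. Its children, if it has any, are the selected nodes of the next level. If one of them is off, move to the first such child and repeat. We end at an off node $n$ that is a leaf or has all its children on.

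All left siblings of $n$ and of its ancestors are on. Hence either $n=1$ or the predecessor of $n$ is on. In both cases $G_n=1$, a contradiction. So all level-$k$ nodes are on, including node $N$. ∎

**Claim 4.** *Let $m=\lceil18\kappa^{-2}\ln(20N^2)\rceil$. For any algorithm, with probability at least $9/10$, each of its first $N$ queries has $|t_N|<\kappa$.*

*Proof.* Fix the algorithm's random seed. Let $f^{(r)}$ be given by the same formulas as $f$, with the terms $n>r$ deleted from the $p_j$. It depends only on $w_1,\dots,w_r$.

Simulate the algorithm, answering its $r$-th query $z_r$ with $f^{(r)}$. Then $z_r$ depends only on $w_1,\dots,w_{r-1}$. By (2) and a union bound, with probability at least $9/10$,
$$|t_n(z_r)|<\kappa\qquad\text{for all }r\le n\le N.$$
On this event, for $n>r$ we have $G_n=0$ and $\kappa\beta(t_n/\kappa)=t_n$ near $z_r$. So $\psi_n$ vanishes there, and $f=f^{(r)}$ near $z_r$. By induction on $r$, the real and simulated runs coincide. ∎

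*Proof of Theorem 1.* Since $s_k=1$, the function $t_N$ is 1-Lipschitz. By Claims 3 and 4, with probability at least $9/10$ none of the first $B^k$ queries is $(1/K,1/K^2)$-near-stationary.

Take $B=\lceil5000^{1/\alpha}\rceil$, so that $R\le B^{1/(1-\alpha)}$. Let $k\ge1$ be minimal with $B^k\ge T$. For $c\le1/e$, the hypothesis on $T$ gives
$$k\le1+\ln T\le cL^2/\varepsilon,\qquad R^k\le(BT)^{1/(1-\alpha)}\le(Bc)^{1/(1-\alpha)}\,\Gamma F/\varepsilon.$$
After rescaling by (3), the gradient is at most $K^2\sqrt{k\varepsilon}$ and the Hessian is at most $K^4R^k\varepsilon/F$. For $c$ small in terms of $\alpha$, these are at most $L$ and $\Gamma$, and the radius is at least $cF/\sqrt\varepsilon$. The dimension is $2kBm=O_\alpha(k^2)$. ∎

### A.3 Proof of Theorem 2

We first construct the gate.

**Claim 5.** *There is a smooth function $\varphi(u,t,s)$ on $\mathbb R^3$ with bounded gradient such that:*

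1. *It is convex in $s$. Its Hessian in $(u,t)$ is at least $-C\,\mathrm{diag}(1,0)$ for a constant $C$, and is positive semidefinite when $|u|\ge2$.*
2. *If $|u|\le1$, then $\varphi_t+\varphi_s=-1$.*
3. *It is constant on $\{|u|\ge2\}\times U$ for a neighborhood $U$ of $(0,0)$.*

*Proof.* Let $\varphi^{\rm open}=A\sqrt{1+(t-s)^2}-t$. For large $A$, the function
$$\varphi^1=\varphi^{\rm open}+(t+t^2)\chi(t^2+s^2)$$
is biconvex, because the added term has compact support. On the unit disk it equals $A\sqrt{1+(t-s)^2}+t^2$. It has value $A$ at the origin and minimum $A'>A$ on the unit circle.

Choose a smooth convex nondecreasing $\omega$ that is constant near $A$ and is the identity on a neighborhood of $[A',\infty)$. Let $\varphi^{\rm shut}$ equal $\omega\circ\varphi^1$ on the disk and $\varphi^1$ outside. This function is smooth, biconvex and constant near the origin. It differs from $\varphi^{\rm open}$ only on a compact set $Z$.

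Put $G(u)=\chi(u^2)^2$, so that $(G')^2=O(G)$, and let
$$\varphi=G\varphi^{\rm open}+(1-G)\varphi^{\rm shut}.$$
Only the Hessian bound needs checking. On $Z$ we have $\varphi_{tt}\ge G\varphi^{\rm open}_{tt}=\Omega(G)$, $\varphi_{ut}^2=O(G)$ and $|\varphi_{uu}|=O(1)$. Completing the square gives the bound. Off $Z$, and for $|u|\ge2$, all $u$-derivatives vanish and $\varphi_{tt}\ge0$. ∎

**A convex function with a hidden minimizer.** Let $\xi=1/(480T^2)$, $\delta_n=\xi^n$ and $\tau=\delta_{T+1}$. Take independent $U_1,\dots,U_T$ uniform on $[-1,1]$. For $n\in[T]$, put
$$a_n=\tfrac14\sum_{i\le n}\delta_iU_i,\qquad g_n(u)=\Big(2-\frac nT\Big)|u-a_n|+\sum_{i\le n}\delta_i.$$
For $r<n$, let $d_{rn}=\delta_{r+1}+\dots+\delta_n\le2\delta_{r+1}$. Since $|a_n-a_r|\le d_{rn}/4$,
$$g_n(u)-g_r(u)\le-|u-a_r|/T+3\delta_{r+1}.\tag{7}$$
If $|u-a_T|\le\delta_T/8$ and $r<T$, then $g_T(u)-g_r(u)\ge d_{rT}/2-\delta_T/4>0$.

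Fix a smooth even probability density that is positive exactly on $(-3,3)$, and dilate it by $\tau$. Let $g$ be its convolution with $\max_ng_n$. Then $g$ is smooth, convex, nonnegative and 2-Lipschitz.

Because $5\tau\le\delta_T/8$, only $g_T$ affects $g$ on $|u-a_T|\le2\tau$. There $g''\ge c_1/\tau$ for an absolute $c_1>0$, and $g'(a_T)=0$. Consequently $|g'(u)|\ge c_1$ whenever $|u-a_T|\ge\tau$.

**The instance.** The blocks are $x=(u,v)\in\mathbb R\times\mathbb R^m$ and $y\in\mathbb R^m$. For an independent uniform unit vector $w$, put $t=\langle w,v\rangle\chi(\|v\|^2)$ and $s=\langle w,y\rangle\chi(\|y\|^2)$. These functions and their first two derivatives are bounded by absolute constants. For a small absolute $c_0>0$, define
$$f=1+g(u)+q(v)+q(y)+c_0\tau\,\varphi\Big(\frac{u-a_T}\tau,\frac t\tau,\frac s\tau\Big).$$
The last term is $O(c_0)$ uniformly, since $\varphi-\varphi^{\rm open}$ is bounded. So $f\ge0$, and both $f(0)$ and $\|\nabla f\|$ are bounded by absolute constants.

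The last term has two possible sources of negative curvature in $x$. The first is at most $c_0C/\tau$ in the $u$-direction and occurs only for $|u-a_T|\le2\tau$, where $g''$ dominates it. The second is $c_0\varphi_t\nabla^2t$, which is supported on $\|v\|\le2$, where $\nabla^2q=I$ dominates it. In $y$ only the second kind occurs. Thus $f$ is biconvex.

**Stationary points.** Suppose $\|\nabla f\|\le c_0/10$. The $u$-derivative gives $|g'(u)|=O(c_0)<c_1$, so $|u-a_T|<\tau$. The other derivatives give $\|\rho(v)\|,\|\rho(y)\|=O(c_0)<1$. Therefore
$$\nabla_vf=v+c_0\varphi_tw,\qquad\nabla_yf=y+c_0\varphi_sw.$$
Add these and take the inner product with $w$. Claim 5(2) gives $t+s\ge0.8c_0$.

**Queries.** Fix the algorithm's seed and simulate it as follows. Answer query $r$ using $\max_{n\le r}g_n$ in place of $\max_ng_n$, and with $\varphi$ replaced by the constant in Claim 5(3). Query $r$ then depends only on $U_1,\dots,U_{r-1}$.

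Given these variables, $a_r$ is uniform on an interval of length $\delta_r/2$. So query $r$ has $|u-a_r|\le6T\delta_{r+1}$ with probability at most $24T\xi$. The union of these events has probability at most $1/20$.

All simulated queries are independent of $w$. By (2), for large $m$, with probability at least $19/20$ they all have $(t,s)/\tau$ in the interior of $U$ and $t+s\le0.3c_0$.

Outside the two exceptional events, (7) shows that pieces $n>r$ do not affect $g$ near query $r$. That query also has $|u-a_T|>2\tau$, so $\varphi$ is locally constant. The simulated and real runs therefore coincide.

Since $t+s$ has an absolute Lipschitz constant, no query is then $(1/K,1/K^2)$-near-stationary, for a large absolute $K$ that also bounds $f(0)$ and $\|\nabla f\|$. Rescaling by (3) proves the theorem with $c=K^{-4}$. ∎

## B Block Stationarity

### B.1 Proof of Theorem 3

Apply Claim 1 in dimension one, with $k=1$, $R=4$, $s_1=\eta$ and $p_1(v)=-\sin(2\pi v)/\pi$. The resulting $A\ge2$ is an absolute constant. Take blocks $x\in\mathbb R$ and $(y,y')\in\mathbb R^2$, and let $\zeta=1/(\sqrt{24}A)$. Define
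$$f_0=1+\frac{\hat P(x,y)+x}A-\zeta y',\qquad f=\max\{f_0,0\}.$$
Then $f$ is biconvex, $f(0)=1+\eta$, and $f$ has an absolute Lipschitz constant $C_0$. At points with $x,y\in\eta\mathbb Z$,
$$(\partial_xf_0,\partial_yf_0)=\begin{cases}(-1/A,\ 0)&\text{if }x=y,\\(1/\sqrt2-1/A,\ -1/\sqrt2)&\text{if }x=y+\eta.\end{cases}$$
At these points, when $f_0>0$, the oracle rounds each of the two derivatives $g$ to $\operatorname{sign}(g)$ with probability $|g|$ and to $0$ otherwise. It returns the $y'$-derivative exactly. Elsewhere it returns exact partial subgradients. The oracle is unbiased and bounded.

Consider the walk that follows these rules for $f_0$ regardless of its sign. It agrees with the algorithm while $f_0>0$. It stays on the lattice with $x-y\in\{0,\eta\}$, and $Y_t=y_t/\eta$ never decreases.

From either state, $Y$ increases within two steps with probability at least $\frac1{2A}\cdot\frac1{2\sqrt2}\ge\frac1{6A}$. Hence $\liminf Y_t/t\ge1/(12A)$ almost surely. Since $\hat P\ge0$, $x\ge y$ and $y'_t\le\zeta\eta t$, after $t$ steps we have
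$$f_0\ge1+\eta\Big(\frac{Y_t}A-\frac t{24A^2}\Big).$$
The bracketed process tends to infinity almost surely, and its law does not depend on $\eta$. So for small $\eta_0$, with probability at least $9/10$, we have $f\ge1/2$ at every iterate and $f\to\infty$.

At such an iterate, consider the proximal point of the second block. If $f$ is positive there, its $y'$-coordinate has moved by $\lambda\zeta$. Otherwise it is at distance at least $1/(2C_0)$. For $\lambda\le1$, this gives $\Delta_\lambda^{\rm blk}\ge\min\{\zeta^2,1/(4C_0^2)\}$. ∎

### B.2 Proof of Theorem 4

Fix a round, with starting point $x$ and block $i$. Write $\psi=f(\cdot,x_{-i})$, $D=D_i$ and $\Delta^{(i)}=\Delta^{(i)}_{1/(2\gamma)}(x)$. Let $\hat u$ minimize $\psi+2\gamma D(\cdot\|u_1)$. This objective is $\gamma$-strongly convex relative to $\phi_i$, so
$$\psi(u_1)\ge\psi(\hat u)+2\gamma D(\hat u\|u_1)+\gamma D(u_1\|\hat u).\tag{8}$$
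The function $\psi$ is $L_i$-Lipschitz. Indeed, along any segment it is a convex function minus a $C^1$ function, and the oracle means are subgradients of norm at most $L_i$.

Put $\Phi=\psi+\frac{3\gamma}2D(\cdot\|u_1)$ and $d_n=D(\hat u\|u_n)$. Optimality of $u_{n+1}$ gives
$$\langle\tilde g_i,u_{n+1}-\hat u\rangle+\tfrac{3\gamma}2\big(D(u_{n+1}\|u_1)-d_1\big)\le\tfrac{\gamma n}4d_n-\tfrac{\gamma(n+6)}4d_{n+1}-\tfrac{\gamma n}8\|u_{n+1}-u_n\|_i^2.$$
Weak convexity gives
$$\mathbb E\langle\tilde g_i,u_n-\hat u\rangle\ge\mathbb E[\psi(u_n)-\psi(\hat u)-\gamma d_n].$$
Replacing $u_n$ by $u_{n+1}$ in the inner product and in $\psi$ costs at most $(\|\tilde g_i\|_{i,*}+L_i)\|u_{n+1}-u_n\|_i$. Young's inequality then yields
$$\mathbb E\Phi(u_{n+1})-\Phi(\hat u)\le\tfrac{\gamma(n+4)}4\mathbb Ed_n-\tfrac{\gamma(n+6)}4\mathbb Ed_{n+1}+\frac{8L_i^2}{\gamma n}.$$

Multiply by $n+5$ and sum. The divergences telescope, and the weights sum to at least $N^2/2$. The sampled iterate $u$ therefore satisfies
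$$\mathbb E\psi(u)\le\mathbb E\Phi(u)\le\Phi(\hat u)+\frac{15\gamma d_1}{N^2}+\frac{96L_i^2}{\gamma N}\le\psi(u_1)-\frac{\Delta^{(i)}}{16\gamma}+\frac{96L_i^2}{\gamma N}.$$
The last step uses (8) and $15/N^2\le1/4$. Averaging over $i$ gives
$$\mathbb Ef(x^{(s+1)})\le\mathbb Ef(x^{(s)})-\frac{\mathbb E\Delta^{\rm blk}_{1/(2\gamma)}(x^{(s)})}{16\gamma b}+\frac{96L^2}{\gamma bN}.$$
Summing over $s$ proves the stated inequality.

For the complexity, (8) gives $\Delta^{(i)}\le4\gamma(\psi(u_1)-\psi(\hat u))$. At the initial point this is at most $4\gamma F$. It is also at most $4\gamma L_i\|u_1-\hat u\|_i\le2L_i\sqrt{\Delta^{(i)}}$, so $\Delta^{(i)}\le4L_i^2$.

Thus $x^{(1)}$ already suffices unless $\varepsilon<4\min\{b\gamma F,L^2\}$. In that case take $S=\lceil32b\gamma F/\varepsilon\rceil$ and $N=\lceil3072L^2/\varepsilon\rceil$. The total number of calls is $SN=O(b\gamma FL^2/\varepsilon^2)$. ∎
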